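# ON THE NEARLY CUBIC WORST CASE OF DANTZIG'S RULE FOR SHORTEST PATHS AND ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network simplex algorithm with Dantzig's entering rule and strongly feasible bases, on a directed graph with $n$ vertices, $m$ arcs and no parallel arcs. Orlin proved a cost-independent bound of $O(mn^2\log n)$ on three quantities: the pivots needed for an assignment problem, the pivots needed for a shortest path problem, and the length of a sequence of consecutive degenerate pivots. We show that, as a function of $n$, the worst case of each is $n^3$ up to polylogarithmic factors. For assignments we prove the bounds $O(n^3\log^3 n)$ and $O(mn^{3/2}\sqrt{\log n})$. For the other two quantities we prove $O(mn\log(2+n^2/m))$, which on dense graphs improves the shortest path bound of Hansen, Kaplan and Zwick. Conversely, for $m\ge 2n$ we construct instances with $O(n)$ vertices and $O(m)$ arcs, together with starting bases, on which the three quantities are $\Omega(n\min\{m,n^2/\log n\})$ however ties are broken.

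## 1. Introduction

Our subject is the minimum cost flow problem

$$\begin{array}{ll}\text{Minimize} & cx\\ \text{Subject to} & Ax=b\\ & 0\le x\le u,\end{array}\tag{1}$$

where $A$ is the incidence matrix of a connected directed graph $G$ with $n$ vertices and $m$ arcs, without loops or parallel arcs. The supplies $b$ are integers, the capacities $u$ are positive integers or $\infty$, and the costs $c$ are real.

Two cases with $u=\infty$ are of particular interest. In the *shortest path problem*, every vertex except a root supplies one unit. In the *assignment problem*, all arcs lead from *rows* to *columns*, each row supplies one unit, and each column demands one.

By *Dantzig's rule* we mean the simplex algorithm that starts at a strongly feasible basis, enters an arc with the largest violation of its optimality condition, and chooses the leaving arc so as to preserve strong feasibility. Ties for the entering arc may be broken arbitrarily.

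Orlin (1985) proved that this rule solves both special cases in $O(mn^2\log n)$ pivots, and that the same bound limits any sequence of consecutive degenerate pivots for (1). For shortest paths, Hansen, Kaplan and Zwick (2014) reduced the bound to $O(mn\log n)$ and gave examples requiring $\Omega(n^2)$ pivots. To our knowledge these are the best cost-independent bounds known for the rule. Table 1 compares them with ours.

| | Earlier upper bound | New upper bound |
|---|---|---|
| Shortest paths | $O(mn\log n)$ | $O(mn\log(2+n^2/m))$ |
| Consecutive degenerate pivots | $O(mn^2\log n)$ | $O(mn\log(2+n^2/m))$ |
| Assignment | $O(mn^2\log n)$ | $O(\min\{n^3\log^3n,\ mn^{3/2}\sqrt{\log n}\})$ |

Table 1. Cost-independent bounds for Dantzig's rule.

Section 2 proves the first two bounds of the table, both of which are $O(n^3)$.

Section 3 proves the third, which lowers the bound for dense assignment problems from $O(n^4\log n)$ to $O(n^3\log^3 n)$. It also shows that if the capacities are finite with sum $U$, then (1) is solved in $O(nU\min\{n,\sqrt{m\log n}\})$ pivots. Orlin's bound for this case is $O(nmu^*\log w^*)$ for integral costs, where $u^*$ is the largest capacity and $w^*$ is the range of the objective. His method of eliminating the costs replaces $\log w^*$ by $O(m\log m+\log u^*)$.

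Section 4 proves the lower bound $\Omega(n\min\{m,n^2/\log n\})$ for all three rows of the table. The first two upper bounds are therefore within a factor $O(\log n)$ of the truth throughout the range $2n\le m\le n^2$. In particular, Dantzig's rule does not solve shortest path problems in $O(n^2)$ pivots.

These results should be distinguished from those for other rules or for small costs. Akgül (1993) gave a primal simplex method for the assignment problem with $O(n^2)$ pivots. For integral costs, Orlin (1985) also bounded each of our three quantities by $O(n^2\log w^*)$. Kitahara and Mizuno (2013) bounded the number of distinct basic solutions visited by Dantzig's entering rule, a count that omits degenerate pivots. For general data, Zadeh (1973) showed that the number of pivots can be exponential.

## 2. On Shortest Paths and Degenerate Pivots

### Preliminaries

Logarithms are to base 2. Fix a root $o$. A basis has a spanning tree $T$, a flow $x$, and *labels* $d$, defined by $d(o)=0$ and $d(v)-d(w)=c(v,w)$ for $(v,w)\in T$.

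An arc $(v,w)$ that is below its capacity is a *residual arc*. If it carries positive flow, then its reversal $(w,v)$, with cost $-c(v,w)$, is a residual arc. The *gain* of a residual arc $(v,w)$ is
$$d(v)-d(w)-c(v,w).$$
Dantzig's rule enters a residual arc of maximum gain as long as this gain is positive. A feasible basis is *strongly feasible* if the tree path from every vertex to $o$ consists of residual arcs. (The opposite convention is equivalent, by reversing all arcs.)

We use two standard facts, due to Cunningham (1976) and Orlin (1985); see also Chapter 11 of Ahuja, Magnanti and Orlin (1993).

**(F1)** Perturb (1) by giving each vertex other than $o$ an extra supply of $1/n$, absorbed at $o$. The feasible bases of the perturbed problem are the strongly feasible bases of (1). The perturbed flow $\tilde x$ of such a basis lies strictly between its bounds on $T$, equals $x$ off $T$, and satisfies $c\tilde x=cx+\frac1n\sum_v d(v)$. A pivot of gain $\Delta$ lowers $c\tilde x$ by at least $\Delta/n$.

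**(F2)** A degenerate pivot of gain $\Delta$ lowers the labels of a nonempty set of vertices by $\Delta$ and changes no other label. The same holds for every pivot of the shortest path problem, where an entering arc $(v,w)$ replaces the tree arc out of $v$.

To *normalize* at a basis with labels $d'$ is to replace each cost $c(v,w)$ by $c(v,w)-d'(v)+d'(w)$. This subtracts $d'$ from the labels of every basis and changes no gain.

We divide a sequence of pivots into phases, as in the scaling rule of Ahuja and Orlin (1992), although here the phases belong only to the analysis. Put $\delta_j=2^{-j}$ for integers $j$. Let $j_0$ be the largest $j$ for which the first pivot has gain at most $\delta_j$, and let $j_1$ be the largest $j$ for which some pivot does. Indices $j$ in Sections 2 and 3 range from $j_0$ to $j_1$.

Let $B_j$ be the first basis whose maximum gain is at most $\delta_j$, and write $T_j,x_j,d_j$ for its tree, flow and labels. *Phase $j$* consists of the pivots from $B_j$ to $B_{j+1}$, or to the end of the sequence if $j=j_1$. A phase may be empty. Every pivot of phase $j$ has gain greater than $\delta_j/2$.

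For $a\ge0$ and $\theta\ge1$, summing geometric series gives
$$\sum_{j:\,a\le\theta\delta_j}\frac a{\delta_j}\le2\theta,\qquad \sum_{j:\,a\le\theta\delta_j}\min\Big\{1,\frac a{\delta_j}\Big\}\le3+\log\theta. \tag{2}$$

Charging progress to arcs according to their optimal reduced costs is a familiar device; see Radzik and Goldberg (1994). Hansen et al. obtained their bound by showing that either many arcs are eliminated or progress is fast. The next lemma is our form of that idea.

**LEMMA 1.** *Let $T$ be a spanning tree, and let $d$ be a function on the vertices whose consecutive values, in sorted order, differ by at most $\delta$. Then*
$$\max d-\min d\le\sum_{(v,w)\in T}\min\{\delta,|d(v)-d(w)|\}.$$

PROOF. For $0<s<\delta$, let $g(s)$ be the number of consecutive differences that exceed $s$. They divide the vertices into $g(s)+1$ classes. At least $g(s)$ arcs of $T$ join different classes, and each of these has $|d(v)-d(w)|>s$. Integrate over $s$. □

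### The Upper Bound

Consider either a run on a shortest path problem or a sequence of consecutive degenerate pivots. In the first case let $H=G$. In the second let $H$ be the residual graph of the flow, which does not change. Then $H$ has at most $2m$ arcs and contains every tree of the sequence, directed towards $o$.

Normalize at $B_{j_1}$. Then $c=0$ on $T_{j_1}$, and for every $j$ and every arc $(v,w)$ of $H$,
$$d_j\ge0,\qquad c(v,w)\ge-\delta_j,\qquad d_j(v)-d_j(w)\le c(v,w)+\delta_j. \tag{3}$$
The first inequality follows from (F2). The other two express the bounds on the gains at $B_{j_1}$ and $B_j$.

Every nonempty set of vertices not containing $o$ is left by an arc of $T_{j_1}$. By (3), consecutive values of $d_j$ therefore differ by at most $\delta_j$. Lemma 1 gives
$$\rho_j:=\frac{\max d_j}{\delta_j}\le\sum_{e\in T_j}\min\Big\{1,\frac{|c(e)|}{\delta_j}\Big\}<n. \tag{4}$$

The improvement for dense graphs comes from the following estimate.

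**LEMMA 2.** *Let $v\ne o$ and $\theta\ge5$. There are at most $100n/\theta$ indices $j$ for which the arc of $T_j$ out of $v$ costs at least $\theta\delta_j$.*

PROOF. Fix such a $j$. Let $v_p$ be the vertex reached from $v$ after $p$ steps in $T_j$, with $v_p=o$ once the path has ended. Let $\varphi(p)=d_j(v)-d_j(v_p)$ be the cost of these steps. By (3) and (4),
$$\varphi(p+1)\ge\varphi(p)-\delta_j,\qquad \varphi(p)\le n\delta_j.$$

Let $h$ be the largest of $1,2,4,\dots$ with $\varphi(h)\ge4h\delta_j$. Every such power of two that is at most $\theta/5$ satisfies this inequality, so $\theta/10<h\le n/4$. Since $\varphi(2h)<8h\delta_j$, we have
$$3h\delta_j\le\varphi(p)<9h\delta_j\qquad(h\le p\le2h).$$

Let $D_h(w)$ be the least cost of a walk in $H$ from $v$ to $w$ with at most $2h$ arcs. This number does not depend on $j$. For $p\le 2h$, the tree path shows that $D_h(v_p)\le\varphi(p)$, and summing (3) along a walk shows that $D_h(v_p)\ge\varphi(p)-2h\delta_j$. Hence
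$$h\delta_j\le D_h(v_p)<9h\delta_j\qquad(h\le p\le2h).$$

For a given $h$ and a given vertex, these inequalities hold for at most four values of $j$. The vertices $v_h,\dots,v_{2h}$ either include $o$ or are distinct. So at most $4+4n/h\le5n/h$ indices $j$ have a given $h$. Sum over the powers of two greater than $\theta/10$. □

**THEOREM 1.** *Dantzig's rule makes $O(mn\log(2+n^2/m))$ pivots on a shortest path problem. On any problem (1), it makes $O(mn\log(2+n^2/m))$ consecutive degenerate pivots.*

PROOF. Each pivot of phase $j$ lowers the sum of the labels by more than $\delta_j/2$. For $j<j_1$ this sum starts at no more than $n\rho_j\delta_j$ and stays nonnegative, so the phase has at most $2n\rho_j$ pivots. In the last phase the labels start at zero and, by (3), stay above $-n\delta_{j_1}$. That phase has at most $2n^2$ pivots.

Now sum (4) over $j$. Use (2) for the terms with $|c(e)|<\theta\delta_j$. The remaining terms have $c(e)\ge\theta\delta_j$, and Lemma 2 counts them. Thus
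$$\sum_j\rho_j\le2m(3+\log\theta)+100n^2/\theta.$$
Taking $\theta=5+n^2/m$ proves the theorem. □

## 3. On the Number of Pivots for Assignments and Capacitated Flows

Suppose that (1) has an optimal solution, and consider a complete run. Labels can now rise as well as fall, so we measure progress by (F1).

Let the final basis have tree $T^*$ and flow $x^*$, and normalize at this basis. Reverse each arc that is nonbasic at its capacity there, by substituting $u_e-x_e$ for $x_e$. This does not affect the run. We now have $c\ge0$, with $c=0$ on $T^*$ and $x^*=0$ off $T^*$. Put
$$\rho_j=\frac{\max d_j-\min d_j}{\delta_j},\qquad V_j=\frac{cx_j}{\delta_j}.$$

**LEMMA 3.** *The following hold.*

(i) $\rho_j\le n-1$ *and* $\sum_j\rho_j\le m(3+\log n)$.

(ii) *If $x_j(e)>0$, then $c(e)\le(\rho_j+1)\delta_j\le n\delta_j$.*

(iii) $V_j\le\|x_j-x^*\|_1$.

(iv) *The number of pivots is at most $2n\sum_j(V_j+\rho_j)$.*

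PROOF. We first show that consecutive values of $d_j$ differ by at most $\delta_j$. Otherwise there is a nonempty proper set $S$ whose labels exceed all other labels by more than $\delta_j$. Compare the perturbed flows $\tilde x_j$ and $\tilde x^*$ on the arcs crossing this cut.

If $e$ enters $S$, its reversal would have gain greater than $\delta_j$. So $e$ is nonbasic at zero in $B_j$, and $\tilde x_j(e)\le\tilde x^*(e)$, strictly if $e\in T^*$. If $e$ leaves $S$ and $e\notin T^*$, then $\tilde x_j(e)\ge0=\tilde x^*(e)$. If $e$ leaves $S$ and $e\in T^*$, it would have gain greater than $\delta_j$. So it is nonbasic at its capacity in $B_j$, and $\tilde x_j(e)>\tilde x^*(e)$. Some arc of $T^*$ crosses the cut, so the two flows have different net outflows from $S$. This is a contradiction.

Lemma 1 now gives $\rho_j\le\sum_{e\in T_j}\min\{1,c(e)/\delta_j\}\le n-1$. Every arc of $T_j$ costs at most $\rho_j\delta_j$, so (2) with $\theta=n$ completes (i).

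Part (ii) holds because the reversal of $e$ is residual and has gain at most $\delta_j$. For (iii), the difference $x^*-x_j$ is a circulation on residual arcs of $x_j$. Its cost, which is $-cx_j$, is therefore at least $-\delta_j\|x^*-x_j\|_1$.

Finally, (F1) gives $c\tilde x_j\le(V_j+\rho_j)\delta_j$. The perturbed cost is never negative, and each pivot of phase $j$ lowers it by at least $\delta_j/(2n)$. This proves (iv). □

**LEMMA 4.** *Suppose that $x_j\le\bar u$ and $\|x_j-x^*\|_1\le F$ for all $j$, and let $U=\sum_e\bar u_e$. Then $\sum_jV_j\le2nU$, and for every $\theta\ge2$,*
$$\sum_jV_j=O\Big(\theta U+\frac{Fm\log n}{\theta}\Big).$$

PROOF. By Lemma 3(ii) and (2), the indices with $\rho_j+1\le\theta$ contribute at most $2\theta U$. If $\theta=n$, there are no other indices. In general the others have $\rho_j>\theta/2$, so there are $O(m\log n/\theta)$ of them by Lemma 3(i). Each contributes at most $F$. □

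**THEOREM 2.** *If the capacities in (1) are finite and have sum $U$, then Dantzig's rule makes $O(nU\min\{n,\sqrt{m\log n}\})$ pivots.*

PROOF. Apply Lemma 4 with $\bar u=u$, $F=U$ and $\theta=2\sqrt{m\log n}$. Then apply Lemma 3(i) and (iv), noting that $U\ge m$. □

For the assignment problem, $x_j$ is a perfect matching $M_j\subseteq T_j$, and $x^*$ is a perfect matching of cost zero. We show that a column can only rarely be matched by an arc that is expensive relative to $\delta_j$. The argument is modelled on the expansion argument of Bernstein, Holm and Rotenberg (2019), who bounded the number of long augmenting paths in online matching.

**LEMMA 5.** *Let $v$ be a column and let $h\ge1+\log n$ be an integer. There are $O(n\log^2n/h)$ indices $j$ for which the arc of $M_j$ at $v$ costs at least $3h\delta_j$.*

PROOF. Keep every $\lceil\log n\rceil$-th such index, beginning with the first, and renumber those kept as $i=1,\dots,D$. Thus $n\delta_i\le\delta_{i-1}$ for $i\ge2$. Put
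$$\lambda=n^{1/(h-1)}-1\le\frac{\log n}{h-1}.$$
It suffices to prove that $D\le\lambda n$.

Let $G_0=G$, and for $i\ge 1$ let $G_i$ consist of the arcs of cost at most $\delta_i$. These graphs decrease with $i$, and $M_i\subseteq G_{i-1}$ by Lemma 3(ii). Write $N_i(Z)$ for the set of columns adjacent in $G_i$ to a set $Z$ of rows. Starting with $Z_0=\emptyset$, we construct sets of rows satisfying
$$v\notin N_i(Z_i),\qquad |N_i(Z_i)|\le(1+\lambda)|Z_i|-i. \tag{5}$$
Since $G_D$ contains the optimal matching, $|N_D(Z_D)|\ge|Z_D|$. So (5) will give $D\le\lambda n$.

Suppose that $Z=Z_{i-1}$ has been constructed. Let $p$ be the row matched to $v$ in $M_i$. The arc $(p,v)$ lies in $G_{i-1}$, so $p\notin Z$. For $1\le s\le h$, define
$$R_s=\{\text{rows }r:\ d_i(r)\ge d_i(v)+3s\delta_i\},\qquad a_s=|R_s\setminus Z|.$$
Every $R_s$ contains $p$, so $n\ge a_1\ge\dots\ge a_h\ge1$. Hence $a_{s-1}\le(1+\lambda)a_s$ for some $s\ge2$. Set $Z_i=Z\cup R_s$.

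Let $w\in N_i(R_s)$. Arcs of $G_i$ have both cost and gain at most $\delta_i$, so
$$d_i(w)\ge d_i(v)+(3s-2)\delta_i.$$
In particular $w\ne v$, which gives the first part of (5). The row matched to $w$ in $M_i$ has label at least $d_i(w)$, and so lies in $R_{s-1}\setminus\{p\}$. If $w\notin N_{i-1}(Z)$, this row also lies outside $Z$, because $M_i\subseteq G_{i-1}$. Therefore
$$|N_i(Z_i)|\le|N_{i-1}(Z)|+a_{s-1}-1\le(1+\lambda)(|Z|+a_s)-i,$$
which is the second part of (5). □

**THEOREM 3.** *Dantzig's rule solves the assignment problem in*
$$O\big(\min\{n^3\log^3n,\ mn^{3/2}\sqrt{\log n}\}\big)$$
*pivots.*

PROOF. By Lemma 3 it is enough to bound $\sum_jV_j$. Lemma 4, with $\bar u=1$, $F=n$ and $\theta=2\sqrt{n\log n}$, gives $\sum_jV_j=O(m\sqrt{n\log n})$. This proves the second bound.

For the first, write
$$\sum_jV_j=\sum_j\sum_{e\in M_j}c(e)/\delta_j,$$
where every term is at most $n$. Let $h_0=1+\lceil\log n\rceil$. By (2), the terms below $3h_0$ total $O(m\log n)$. For each of the $O(\log n)$ values $h=h_0,2h_0,4h_0,\dots$ up to $n$, Lemma 5 shows that the terms in $[3h,6h)$ total $O(n\log^2n)$ per column. Hence $\sum_jV_j=O(n^2\log^3n)$. □

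## 4. On Networks That Require Nearly Cubically Many Pivots

**THEOREM 4.** *For all sufficiently large $n$ and all $m\ge2n$, there is an acyclic shortest path problem with at most $n$ vertices and at most $m$ arcs, and a starting tree, from which Dantzig's rule makes $\Omega(n\min\{m,n^2/\log n\})$ pivots however ties are broken.*

We build a network with $O(N)$ arcs but only $O(\sqrt{N\log N})$ vertices, in which two labels overtake each other $\Omega(N)$ times. Any additional vertex with arcs to these two must then pivot $\Omega(N)$ times.

The labels follow a binary counter. Counters are a standard tool in lower bounds for pivot rules; see Friedmann, Hansen and Zwick (2014) for their use on shortest paths. The difficulty here is to store the successive labels on few vertices. We store them as the costs of a dense bipartite set of arcs, and keep the heads of these arcs expensive until the arcs are needed.

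### The Counter

Let $N=2^L$ with $L\ge2$, let $k=4L$, and put $\sigma_t=100^tk$. For $1\le i\le k$, let $r(i)=L-\lceil i/4\rceil$. Thus four indices correspond to each bit, with the most significant bit first. For $0\le t<N$ and $r=r(i)$, define
$$\gamma_i(t)=\begin{cases}\sigma_{2^r\lfloor t/2^r\rfloor}&\text{if bit $r$ of $t$ is }1,\\-1&\text{otherwise,}\end{cases}\qquad X_i(t)=k+\sum_{l\le i}\gamma_l(t),$$
and put $X_0(t)=k$. We call $t=N-1,N-2,\dots,1$ the *ticks*, and they will occur in this order. Index $i$ is *active* at tick $t$ if $2^{r(i)}$ divides $t$.

**LEMMA 6.** *Let $t$ be a tick and let $\sigma=\sigma_t$.*

(i) $X_i(t)-X_{i-1}(t)\le\sigma$ *and* $0\le X_i(t-1)\le\sigma/10$.

(ii) *If $2^{r(i)+1}$ divides $t$, then $X_i(t)\ge4\sigma+4$ and $X_{i-1}(t)=X_i(t)+1$.*

(iii) *The difference $X_i(t)-X_i(t-1)$ lies in $[\sigma+1,4\sigma+4]$ if $i$ is active, and is zero otherwise.*

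PROOF. Clearly $-1\le\gamma_i(t)\le\sigma$. Distinct one-bits of $t-1$ give distinct subscripts in the definition of $\gamma$, so
$$0\le X_i(t-1)\le k+4\sum_{1\le s<t}\sigma_s\le\sigma/10.$$
This proves (i).

Let $r_0$ be the position of the lowest one-bit of $t$. In (ii) we have $r(i)<r_0$. So $\gamma_i(t)=-1$, and the sum defining $X_i(t)$ has four terms equal to $\sigma$. This proves (ii).

In passing from $t$ to $t-1$, the terms $\gamma_l$ with $r(l)>r_0$ are unchanged, the four with $r(l)=r_0$ each fall by $\sigma+1$, and the others rise. This gives all of (iii) except the lower bound when $r(i)<r_0$, which follows from (i) and (ii). □

### The Network

There is a root $o$ and a vertex $K_0$, joined by an arc $(K_0,o)$ of cost $k$. For each $i=1,\dots,k$ we build a *clock* with an output vertex $K_i$. During tick $t$, the label of $K_i$ will fall from $X_i(t)$ to $X_i(t-1)$.

Fix $i$, and put
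$$r=r(i),\qquad \ell=\lceil i/4\rceil,\qquad \beta=4(\ell-1).$$
Let $P$ be the least power of two that is at least $\sqrt{\ell2^\ell}$. Then $2\le P\le2^\ell=N/2^r$. The ticks divisible by $2^rP$ are the *reload ticks* of the clock, and its other active ticks are *ordinary*. The $P-1$ ordinary ticks between consecutive multiples $t'>t''$ of $2^rP$ in $[0,N]$ form a *round*.

For $a=0,1,2$, define
$$\tau_{i,a}(t)=\sigma_t+\frac{3i-a}{3k+1}.$$
These numbers lie strictly between $\sigma_t$ and $\sigma_t+1$, and $\tau_{i,0}(t)>\tau_{i,1}(t)>\tau_{i,2}(t)>\tau_{i-1,0}(t)$.

**Stages.** The clock has $J=5(P-1)$ stages. In each round we allot five consecutive stages to each ordinary tick, in order of occurrence. The five stages of tick $t$ receive equally spaced values $y_j$, descending from $X_i(t)$ to $X_i(t-1)+\tau_{i,0}(t)$. We also put
$$y_{J+1}=X_i(t'')=X_\beta(t'')+\beta-i. \tag{6}$$
The second equality holds because bit $r$ of $t''$ is zero. By Lemma 6(iii), $y_1>\dots>y_{J+1}\ge0$. Moreover, $y_j-y_{j+1}$ equals $\tau_{i,0}(t)$ for the fifth stage of tick $t$, and is at most $\sigma_t$ for its other four stages.

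The values depend on the round, but the vertices do not. Stage $j$ has vertices $q_j$ and $w_j$, and $K_i=q_1$. The arcs are:

- the *chain arcs* $(q_j,q_{j+1})$ of cost $0$ for $j<J$, and $(q_J,K_\beta)$ of cost $\beta-i$;
- $(q_j,w_j)$ and $(w_j,K_{i-1})$, of cost $0$;
- $(w_j,o)$, whose cost is the value $y_j$ of the first round.

**Fuses.** For each reload tick $t$ and each $a=0,1,2$, the clock has a *fuse* with new vertices $g,f_0,\dots,f_{i-1}$. Its arcs are:

- the *holding arcs* $(g,K_0)$ of cost $\tau_{i,a}(t)-k$, and $(f_l,K_l)$ of cost $3\sigma_t/2$ for $0\le l<i$;
- the *burning arcs* $(g,o)$, $(f_0,g)$ and $(f_l,f_{l-1})$ for $1\le l<i$, all of cost $0$.

The fuse is *intact* if all its holding arcs are in the tree, and *burnt* if all its burning arcs are. Its *head* is $h_a=f_{i-1}$. Let $X=X_i(t)$ and $\sigma=\sigma_t$, and let $y_j$ be the values of the round following $t$. We add the arcs

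- $(q_J,h_0)$ of cost $X-2\sigma$;
- $(w_j,h_1)$ of cost $X-3\sigma+2y_j$, for every $j$;
- $(w_j,h_2)$ of cost $y_j$, for every $j$.

These three kinds of cost are nonnegative by Lemma 6.

The *trigger* of an ordinary tick is the chain arc out of its fifth stage; we give it index $a=0$. The *triggers* of a reload tick are the arcs $(g,o)$ of its three fuses.

**Observers.** An *observer* is a vertex with no incoming arc, and with arcs of cost zero to $K_k$ and $K_{k-2}$.

The network is acyclic and has no parallel arcs. Clock $i$ has $O(P+i2^\ell/P)=O(\sqrt{\ell2^\ell})$ vertices and $O(2^\ell)$ arcs. Summing over $i$, we find $O(\sqrt{N\log N})$ vertices and $O(N)$ arcs, apart from the observers.

### The Sequence of Pivots

Let $0\le s<N$, and consider the round of clock $i$ with $t'>s\ge t''$. Call a stage *spent* if its tick exceeds $s$, and *live* otherwise. We say that the clock is *set to $s$* if the following hold.

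**(S1)** For a live stage, $(q_j,w_j)$ is in the tree. The tree arc out of $w_j$ leads to $o$ or to a burnt head, and $d(w_j)=y_j$.

**(S2)** For a spent stage, the chain arc out of $q_j$ is in the tree. Either $w_j$ is as in (S1), or $(w_j,K_{i-1})$ is in the tree.

**(S3)** The fuses of ticks greater than $s$ are burnt, and the others are intact.

**(S4)** Arcs from stage vertices to $o$ or to burnt heads have nonpositive gain.

A tree is in *state $(t,i)$* if clocks $1,\dots,i$ are set to $t$ and the remaining clocks are set to $t-1$. The starting tree consists of $(K_0,o)$, all holding arcs, all arcs $(q_j,w_j)$ and $(w_j,o)$, and one arc out of each observer. It is in state $(N-1,k)$.

Call a pivot *idle* if its entering arc leaves an observer, or is the arc $(w_j,K_{l-1})$ of a spent stage of some clock $l$. An idle pivot changes only the label of a leaf, and it preserves the state.

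**LEMMA 7.** *In state $(t,i)$ the following hold.*

(i) *A clock $l$ that is set to $s$ has $d(K_l)=X_l(s)$.*

(ii) *The triggers of tick $t$ in the clocks $l\le i$ have gains $\tau_{l,a}(t)$.*

(iii) *Every other arc has gain at most $\sigma_t$, unless it leaves an observer or a spent $w_j$. Any pivot of Dantzig's rule at one of those vertices is idle.*

PROOF. We prove (i) by induction on $l$, using the parameters $r,\beta,t''$ of clock $l$. If there is a live stage, then $d(K_l)$ is the value of the first live stage, which is $X_l(s)$. Otherwise $t''\le s<t''+2^r$. By induction, $d(K_\beta)$ is $X_\beta(s)$ or $X_\beta(s+1)$. Since $X_\beta$ is constant on $[t'',t''+2^r]$, equation (6) gives (i).

By (i) and Lemma 6, every clock $l$ satisfies
$$d(K_l)-d(K_{l-1})\le\sigma_t,\qquad d(K_\beta)\ge X_\beta(t''). \tag{7}$$
We now go through the arcs of clock $l$.

*Fuse arcs.* A burnt fuse has zero labels, and none of its arcs has positive gain. An intact fuse belongs to a tick $s'\le t$. Its trigger has gain $\tau_{l,a}(s')$, which is below $\sigma_t$ if $s'<t$. The arc $(f_0,g)$ has gain less than $k+\sigma_{s'}/2\le\sigma_t$. The arc $(f_p,f_{p-1})$ has gain $d(K_p)-d(K_{p-1})\le\sigma_t$.

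*Chain arcs.* For a spent stage the gain is zero. For a live stage $j<J$ it is $y_j-y_{j+1}$. For a live stage $J$ it is at most $y_J-y_{J+1}$, by (6) and (7), with equality when $t=t''+2^r$. So only a trigger of tick $t$ has gain above $\sigma_t$, and that gain is $\tau_{l,0}(t)$.

*Arcs $(q_j,w_j)$.* For a live stage this is a tree arc. For a spent stage, $d(q_j)=d(K_l)$, while $d(w_j)$ is either $y_j\ge d(K_l)$ or $d(K_{l-1})$. The gain is at most $\sigma_t$ by (7).

*Other arcs out of $q_J$ or a live $w_j$.* Those leading to $o$ or to burnt heads are covered by (S4). The others have nonnegative cost, and lead from a label at most $d(K_l)$ to a label at least $d(K_{l-1})$. Again (7) applies.

*Arcs out of a spent $w_j$.* An intact head has label greater than $d(K_{l-1})$. Together with (S4), this shows that the only such arc Dantzig's rule can select is $(w_j,K_{l-1})$. □

**LEMMA 8.** *Let $t$ be a tick and let $i\ge1$. From state $(t,i)$, Dantzig's rule reaches state $(t,i-1)$. If $i$ is active, the first pivot that is not idle has gain $\tau_{i,0}(t)$.*

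PROOF. If $i$ is inactive, the two states coincide. Suppose that it is active, and write $\sigma=\sigma_t$. The last assertion follows from Lemma 7 and the order of the numbers $\tau$.

Throughout the pivots described below, $d(K_i)$ stays between $X_i(t-1)$ and $X_i(t)$. The other outputs keep their labels. Indeed, the only way for another output to be a descendant of $K_i$ is through a fully spent clock with $\beta=i$, and the proof of Lemma 7(i) shows that $i$ is then inactive. Thus (7) remains true, and the estimates of Lemma 7 remain valid for the other clocks and for all intact or burnt fuses. It is therefore enough to follow clock $i$, ignoring idle pivots. The triggers of lower clocks wait, because their gains are below $\tau_{i,2}(t)$.

*An ordinary tick.* Let its stages be $p+1,\dots,p+5$. The trigger enters and lowers $d(q_{p+5})$ to $y_{p+6}$. The only gain that rises is that of the preceding chain arc, which becomes $y_{p+4}-y_{p+6}>\tau_{i,0}(t)$. This arc enters next. In the same way the chain arcs out of $q_{p+3},q_{p+2},q_{p+1}$ enter in turn, each stage counting as spent once its arc has entered. The earlier spent vertices $q_j$ are descendants of $q_{p+1}$ and fall with it. The clock is now set to $t-1$.

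*A reload tick.* All stages are spent, and every $q_j$ has label $X=X_i(t)$. By Lemma 6(ii), $X\ge4\sigma+4$ and $d(K_{i-1})=X+1$.

When the first trigger enters, all gains are below $\sigma+1$. A vertex $w_j$ that still had its old value would have label greater than $X+\sigma_{t+1}$, so $(w_j,K_{i-1})$ would have gain above $\sigma+1$. Hence every $w_j$ is by then attached to $K_{i-1}$ and has label $X+1$. For the rest of the reload, arcs from stage vertices to $K_{i-1}$, to $K_\beta$ or to intact heads have nonpositive gain.

Once the trigger of a fuse enters, its other burning arcs enter in order. This is because the arc out of $f_l$ acquires gain $d(K_l)+3\sigma/2>\sigma+1$ as soon as the preceding one has entered. The head ends with label zero.

Let $y_j$ now denote the values of the next round, so that $0\le y_j\le\sigma/10$. The three fuses burn in the order $a=0,1,2$, with the following effects.

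1. After fuse $0$ burns, $(q_J,h_0)$ has gain $2\sigma$ and enters. Every $q_j$ falls to $X-2\sigma$. The next pivot that is not idle is the trigger of fuse $1$.

2. After fuse $1$ burns, each $(w_j,h_1)$ has gain $3\sigma+1-2y_j>\sigma+1$, and all these arcs enter. The label of $w_j$ becomes $X-3\sigma+2y_j$. The gain of $(q_j,w_j)$ is then only $\sigma-2y_j$, so the trigger of fuse $2$ comes next.

3. After fuse $2$ burns, $(w_j,h_2)$ has gain $X-3\sigma+y_j>\sigma+1$. These gains decrease strictly with $j$. When $(w_j,h_2)$ enters, the gain of $(q_j,w_j)$ becomes $X-2\sigma-y_j$, which exceeds all of them. So the entering arcs are
$$(w_1,h_2),\ (q_1,w_1),\ (w_2,h_2),\ (q_2,w_2),\ \dots,\ (w_J,h_2),\ (q_J,w_J).$$
When $q_j$ falls to $y_j$ for $j>1$, the vertex $q_{j-1}$ has already left it. The chain arc between them acquires gain $y_{j-1}-y_j\le\sigma/10$, and so does not interrupt the sequence.

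All stages are now live in the new round. Every arc from a stage vertex to one of the three heads has been in the tree while that head had label zero. Since labels never rise, (S4) holds. The clock is set to $t-1$. □

PROOF OF THEOREM 4. State $(t,0)$ is state $(t-1,k)$ for $t>1$. By Lemma 8, the run passes through every state $(t,i)$.

Let $t$ be odd, so that clocks $k-3,\dots,k$ are active. When the trigger of clock $k$ enters, the maximum gain is below $\sigma_t+1$, and
$$d(K_k)-d(K_{k-2})=2\sigma_t.$$
Every observer must therefore be attached to $K_{k-2}$. When the trigger of clock $k-1$ enters, the maximum gain is again below $\sigma_t+1$. By then $d(K_k)$ has fallen by $4\sigma_t+4$ and $d(K_{k-2})$ is unchanged, so every observer must be attached to $K_k$. Each observer thus makes at least $N/2$ pivots.

Use $\lfloor n/2\rfloor$ observers, which need at most $n\le m/2$ arcs. Choose a power of two $N=\Theta(\min\{m,n^2/\log n\})$ so that the rest of the network has at most $n/2$ vertices and $m/2$ arcs. □

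**COROLLARY.** *For $n$ and $m$ as in Theorem 4, there is an assignment problem with at most $2n$ vertices and $m+n$ arcs, and a strongly feasible starting basis, from which Dantzig's rule makes $\Omega(n\min\{m,n^2/\log n\})$ pivots, all degenerate, however ties are broken.*

PROOF. Apply the standard splitting of vertices to the network above. Each vertex $v$ becomes a row $v'$ and a column $v''$, joined by an arc of cost zero. Each arc $(v,w)$ becomes $(v',w'')$, with the same cost. The root is $o''$. Since the original network is acyclic, the arcs $(v',v'')$ form the only perfect matching, and every pivot is degenerate.

This matching, together with the image of a tree directed towards $o$, is a strongly feasible basis. It has $d(v')=d(v'')=d(v)$, so corresponding arcs have equal gains. When $(v',w'')$ enters, removing the old unmatched tree arc out of $v'$ gives another basis of this form. By (F1) the perturbed problem is nondegenerate, so this is the only choice that preserves strong feasibility. The runs on the two problems therefore correspond pivot by pivot. □

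### Some Concluding Remarks

In terms of $n$ alone, the worst case for shortest paths and for consecutive degenerate pivots now lies between $\Omega(n^3/\log n)$ and $O(n^3)$. For assignments it lies between $\Omega(n^3/\log n)$ and $O(n^3\log^3n)$. For sparse assignment problems a polynomial gap remains, between $\Omega(mn)$ and $O(mn^{3/2}\sqrt{\log n})$.

After scaling, the costs in Section 4 are integers with $O(N)$ bits. Long costs cannot be avoided. By Orlin's bound $O(n^2\log w^*)$, any integral family requiring $\Omega(n^3/\log n)$ pivots must have $\log w^*=\Omega(n/\log n)$.
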